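# Debias-or-Settle: Sharp Regret for LLM Routing with Expected Workload Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routing queries among language models under a workload budget is a constrained contextual bandit with unknown rewards and costs. For one budget imposed in expectation, Li, Gao and Lakshmanan state regret $O(\log T)$ in non-boundary cases and $O(\sqrt T)$ in boundary cases. We allow any number of budgets and require each to hold in expectation on every instance and at every horizon. We show that the regret is governed by whether the benchmark linear program has two distinct optimal price vectors that are *comparable coordinatewise*. If it does not, logarithmic regret is attainable even when the program is degenerate, including on instances where pathwise budgeting loses $\Omega(\sqrt T)$. If it does, and costs have nonsingular covariance, the optimal regret is $\Theta(\sqrt{T/\log T})$. For one budget we also determine the exact leading constant.

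## 1 Introduction

A service built on large language models must choose a model for each query while respecting limits on money, latency or energy over a whole workload. The quality and cost of each model are learned only by calling it. Li, Gao and Lakshmanan [1] model this as a contextual bandit with one constraint on expected total cost. Their Theorem 5.3 states that, after a long enough logarithmic exploration phase, the algorithm WR-Online has regret $O(\log T)$ in non-boundary cases and $O(\sqrt T)$ in boundary cases.

This guarantee has two limitations. First, *the boundary rate has no matching lower bound*. The familiar $\Omega(\sqrt T)$ loss at degenerate linear programs [7] concerns budgets that hold on every sample path. Second, *the analysis ranks scalar reward-to-cost ratios*, so it needs distinct ratios and a single budget. We therefore ask: *(1) With several expected budgets, which instances permit logarithmic regret? (2) What is the optimal regret on the others?*

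We answer both questions with a policy called **Debias-or-Settle** (DS), which meets every budget in expectation on every instance. Our contributions are as follows.

(i) We call an instance *boundary* if it has two distinct optimal dual vectors $\lambda\le\lambda'$. On all other instances, the regret of DS has the order of its exploration length. As in [1], that length can be an instance-dependent multiple of $\log T$. Ties, degeneracy and non-unique duals are allowed.

(ii) On boundary instances DS has regret $O(\sqrt{T/\log T})$. Under a noise condition, we prove a matching lower bound at each such instance.

(iii) For one budget, which is the setting of [1], the optimal boundary regret is $(\sigma\kappa+o(1))\sqrt{T/\log T}$. Here $\sigma$ measures cost noise and $\kappa$ is the value of an explicit four-variable program.

## 2 Related Work

**Routing under a budget.** PILOT [13] learns a router and enforces a budget at deployment. Qin et al. [14] study routing under a pathwise budget. Our closest predecessor is [1], which builds on the adaptive linear programming of Wu et al. [2] for known costs. We keep the model, oracle and explore-first outline of [1].

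**Constrained contextual bandits.** Regret $\tilde O(\sqrt T)$ is attainable under pathwise budgets [3]. Logarithmic bounds with unknown costs are known under non-degeneracy or related conditions [4, 5, 6, 7]. Chen et al. [7] also show an $\Omega(\sqrt T)$ gap between the linear program and the best pathwise policy at degenerate optima. Vera et al. [12] avoid non-degeneracy for one resource with known consumption by comparing with an offline benchmark.

More recently, Xu [8] obtains $O(\log^3T)$ regret with known consumption and a unique dual. Ben Yahmed [9] obtains $O(\log T)$ regret under non-degeneracy, with $\tilde O(\sqrt T)$ violation. The policies of [10, 11] have zero expected violation for large horizons and $\tilde O(\sqrt T)$ regret. None of these results gives $o(\sqrt T)$ regret against the linear program, with zero violation and unknown costs, when the dual is not unique.

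**Estimation at a kink.** Nondifferentiable functionals have no locally unbiased estimators [16], and reducing an unavoidable bias inflates variance [15]. Our policy is superefficient at degenerate instances, in the tradition of Hodges' estimator and of Brown and Low [17]. It also uses three classical devices: a one-step correction with sample splitting, a product of independent statistics to estimate a square, and Cramér's tilting method.

## 3 Preliminaries

### 3.1 Routing as a Constrained Contextual Bandit

There are $J$ contexts, $K$ models and $d$ budgets. Contexts $X_t$ are i.i.d. with known probabilities $\pi_j>0$. After seeing $X_t$, the router chooses $A_t\in\{0,\dots,K\}$. It observes a reward $Y_t\in[0,1]$ and a cost $S_t\in[0,1]^d$, whose unknown joint law depends only on $(X_t,A_t)$. Action $0$ skips the query and has zero reward and cost.

An *instance* is a collection of these laws. Write $u_{jk}$ and $c_{jk}$ for the means, and $C$ for the matrix with columns $c_{jk}$. The budget is $B=\rho T$ for a fixed $\rho\in(0,1]^d$. A policy, which may depend on $T$, is **feasible** if
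$$\mathbb E\sum_{t=1}^T S_t\le B\qquad\text{on every instance and for every }T.$$

### 3.2 The Linear Program and Its Boundary Cases

A *rule* is a point of $\mathcal X=\{x\ge0:\sum_kx_{jk}=\pi_j\ \forall j\}$. To play $x$ is to choose $k$ in context $j$ with probability $x_{jk}/\pi_j$. Let
$$v=\max\{u\cdot x:\ x\in\mathcal X,\ Cx\le\rho\}.$$
The expected pair frequencies of any policy form a rule. Hence an oracle that knows the instance earns exactly $Tv$, and the regret is $R_T=Tv-\mathbb E\sum_tY_t$.

For $\lambda\in\mathbb R^d_+$ put
$$g_j(\lambda)=\max_k(u_{jk}-\lambda\cdot c_{jk}),\qquad \Delta_{jk}(\lambda)=g_j(\lambda)-u_{jk}+\lambda\cdot c_{jk}\ge0 .$$
Let $\Lambda$ be the set of minimizers of the dual objective $\lambda\cdot\rho+\sum_j\pi_jg_j(\lambda)$. The minimum equals $v\le1$, so $\|\lambda\|_1\le1/\rho_{\min}$ on $\Lambda$. For $\lambda\in\Lambda$ and any $x$ with context sums $\pi_j$,
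$$v-u\cdot x=\Delta(\lambda)\cdot x+\lambda\cdot(\rho-Cx).\tag{1}$$

An instance is **boundary** if $\Lambda$ contains distinct points $\lambda\le\lambda'$, and **non-boundary** otherwise. For $d=1$ we write $\Lambda=[\lambda_\uparrow,\lambda_\downarrow]$. Boundary then means that the LP value has a kink at $\rho$, as it does at the switching points of [1].

For $d\ge2$, a non-boundary instance can be degenerate. Take $J=K=1$, $Y\equiv1$, two independent Bernoulli$(1/2)$ costs and $\rho=(1/4,1/4)$. Then $v=1/2$ and $\Lambda=\{\lambda\ge0:\lambda_1+\lambda_2=2\}$. Under pathwise budgets, the reward is at most the minimum of two independent exhaustion times, each with mean $T/2+O(1)$ and Gaussian fluctuations of order $\sqrt T$. Every pathwise policy therefore loses $\Omega(\sqrt T)$, whereas DS has logarithmic regret.

## 4 Our Method

DS takes an exploration length $1\le\epsilon(T)\le\log^2T$. Set
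$$L=\log T,\qquad\theta=(L/\epsilon(T))^{1/10},\qquad\delta=\theta^4,\qquad n_0=\lceil\theta^{-9}L\rceil .$$
To *stop* means to skip all remaining queries. DS stops if an observation it needs is missing, or if a vector it should play is not a rule. It stops at the outset if $T<T_0$ or $\theta>\theta_0$. These two constants are fixed by the proofs and depend only on the known quantities $(J,K,d,\pi,\rho)$.

### 4.1 Exploration and Structure Estimation

Choose models uniformly at random for $\epsilon(T)$ rounds. Then skip $\lceil(\epsilon(T)+1)/\rho_{\min}\rceil$ queries. Let $\hat u,\hat C$ be the means of the first $n_0$ observations of each pair, with the known zeros for action $0$. Define
$$\hat v=\max\{\hat u\cdot x:x\in\mathcal X,\ \hat Cx\le\rho+\delta\mathbf 1\},$$
$$\hat F=\{x\in\mathcal X:\hat Cx\le\rho+\delta\mathbf 1,\ \hat u\cdot x\ge\hat v-4\delta/\rho_{\min}\},$$
$$\mathcal S=\{(j,k):\max_{\hat F}x_{jk}>\theta\},\qquad I=\{i:\max_{\hat F}(\rho-\hat Cx)_i\le\theta\}.$$
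Let $\mathcal Y$ be the space of vectors supported on $\mathcal S$ whose entries sum to zero in each context. Write $f(x)=(Cx-\rho)_I$ for the true budget residual, and $A:\mathcal Y\to\mathbb R^I$ for the map $y\mapsto(Cy)_I$.

Find a rule $x^\circ$ supported on $\mathcal S$ such that
$$x^\circ\ge\theta\text{ on }\mathcal S,\qquad|(\hat Cx^\circ-\rho)_i|\le\delta\ \ (i\in I),\qquad(\hat Cx^\circ)_i\le\rho_i-\theta\ \ (i\notin I).$$
Stop if there is none. Next look for
$$y^\circ\in\mathcal Y\quad\text{with}\quad\|y^\circ\|_1\le1,\qquad(\hat Cy^\circ)_i\le-\theta\ \ (i\in I).$$
If such a direction exists, run Section 4.2. Otherwise run Section 4.3.

**Newton step.** Both branches use the following operation. Given an estimate $\tilde C$ of the columns in $\mathcal S$, let $\tilde f,\tilde A$ be the corresponding estimates of $f,A$. Let $G$ be the pseudoinverse of $\tilde A$ after its singular values below $\theta$ are set to zero. Return $G$, the orthogonal projection $\Pi=\mathrm{Id}-\tilde AG$, and $\tilde x=x^\circ-G\tilde f(x^\circ)$.

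### 4.2 The Debiasing Branch

Deal the observations of each pair, after its first $n_0$, cyclically into three folds. In epoch $\ell=0,1,\dots$, put $n=2^\ell n_0$ and proceed as follows.

1. Form estimates $C^0,C^1,C^2$ on $\mathcal S$ from the first $n$ observations of each fold. Let $f^0,f^1,f^2$ be their residual maps.
2. Take a Newton step with $C^0$, and set $W^a=\sqrt n\,\Pi f^a(\tilde x)$ for $a=1,2$.
3. For $\lceil24n/\theta\rceil$ rounds, or until the horizon, play
$$x_\ell=\tilde x-Gf^1(\tilde x)+Qy^\circ,\qquad Q=\theta^2\sum_{i\in I}\tanh(W^1_i)\tanh(W^2_i)+\frac{\theta^{-5}}n .$$

### 4.3 The Settlement Branch

Let $\mathcal G$ be the set of $(p,r,q,s)$ with $p,r,q\ge0$, $p+r\le1$, $|s|\le1$ and
$$pe^h+re^{-h}-qe^{sh}\ge h\qquad\text{for all }h\in\mathbb R.\tag{2}$$
Taking $h=0$ gives $q\le p+r$, so $\mathcal G$ is compact. It contains $(1/e,0,0,0)$ and $(1,0,1,0)$.

Let $\bar\Phi$ be the standard normal tail and $H=-\bar\Phi'/\bar\Phi$ its hazard rate, an increasing bijection from $\mathbb R$ to $(0,\infty)$. For $\gamma>0$ put $t_\gamma=H^{-1}(\gamma)$ and
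$$E_{\pm\gamma}(Z)=\mathbf 1\{\pm Z\ge t_\gamma\}/\bar\Phi(t_\gamma),\qquad E_0\equiv1 .$$
With $z=\sqrt{L-8\log L}$, $\eta=z^{-1/2}$ and $\zeta=(1-\eta)z$, each point of $\mathcal G$ defines the functions
$$a=(p+4\eta)E_z+(r+4\eta)E_{-z},\qquad b=qE_{s\zeta}.$$

**Step 1: re-estimate.** Skip $\lceil T^{0.45}\rceil$ queries, then choose models uniformly for $\lceil T^{0.4}\rceil$ rounds. In this branch, $\hat u,\hat C,\hat\Sigma_{jk}$ denote the empirical means and cost covariances from these rounds.

**Step 2: choose a rule and two directions.**

- *If $d\ge2$*, take a Newton step with $\hat C$ and play its output for $\lceil T^{0.6}\rceil$ rounds. Take a second Newton step with the cost means from those rounds, and keep its output $(G,\Pi,\tilde x)$. Let $y_\downarrow=(x^{\rm skip}-\tilde x)/\rho_{\min}$, where $x^{\rm skip}$ always skips. Let $y_\uparrow=0$ and $(p,r,q,s)=(1/e,0,0,0)$.
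- *If $d=1$*, let $\tilde x$ use in each context the action of $\mathcal S$ with least empirical cost variance. Put $G=0$ and $\Pi=1$. Consider all switches of one context to another action whose estimated cost differs by at least $1/L$. Scale each switch to a direction $y$ with $\hat Cy=\pm1$. Let $y_\downarrow$ maximize $\hat u\cdot y$ among those with $\hat Cy=-1$. Let $y_\uparrow$ maximize it among $0$ and those with $\hat Cy=1$. Choose a point of $\mathcal G$ minimizing $-(p+r)\,\hat u\cdot y_\downarrow-q\,\hat u\cdot y_\uparrow$.

Before playing any rule produced in Step 2, compute its residual on $I$ using the estimate that produced it ($\hat C$ when $d=1$). Stop if its norm exceeds $T^{-0.18}$.

**Step 3: commit.** Let $N$ rounds remain, and put $m=\lceil T/L\rceil$ and $n=N-m$. Play $\tilde x$ for $n$ rounds. Record
$$\xi_t=(S_t-\hat c_{X_tA_t}+\hat C\tilde x-\rho)_I$$
and their average $\bar\xi$. Let $\hat\Sigma$ be the $I\times I$ block of $\sum\tilde x_{jk}\hat\Sigma_{jk}$. With independent uniform signs $\chi_t$, define for $i\in I$
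$$\hat\sigma_i^2=\eta+(\Pi\hat\Sigma\Pi)_{ii},\qquad Z_i=\frac{\sum_t[(\Pi\xi_t)_i+\sqrt\eta\,\chi_t]}{\hat\sigma_i\sqrt n},\qquad w_i=\frac{N\hat\sigma_i}{\zeta\sqrt n}.$$

**Step 4: settle.** In the last $m$ rounds play
$$\tilde x+\frac1m\Big(-NG\bar\xi+\sum_{i\in I}w_i\big[a(Z_i)y_\downarrow+b(Z_i)y_\uparrow\big]\Big).\tag{3}$$

## 5 Regret Analysis for DS

**Constants at a boundary instance.** Fix distinct $\lambda\le\lambda'$ in $\Lambda$. For $d=1$, take $\lambda_\uparrow$ and $\lambda_\downarrow$. Let $\lambda^\circ$ be their midpoint and $\mu=(\lambda'-\lambda)/\|\lambda'-\lambda\|_1$.

The dual objective is constant on the segment $[\lambda,\lambda']$ and each $g_j$ is convex, so each $g_j$ is affine there. Write $g_j(\lambda^\circ+t\mu)=g_j(\lambda^\circ)-tm_j$. Then
$$\sum_j\pi_jm_j=\mu\cdot\rho,\qquad\Delta_{jk}(\lambda^\circ+t\mu)=\Delta_{jk}(\lambda^\circ)+t(\mu\cdot c_{jk}-m_j).\tag{4}$$
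Let $\mathcal K_j=\{k:\Delta_{jk}(\lambda^\circ)=0\}$. Since $\Delta\ge0$, every $k\in\mathcal K_j$ has $\mu\cdot c_{jk}=m_j$. Define
$$\sigma_{jk}^2=\operatorname{Var}(\mu\cdot S\mid j,k),\qquad\sigma_j^2=\min_{k\in\mathcal K_j}\sigma_{jk}^2,\qquad\sigma^2=\sum_j\pi_j\sigma_j^2 .$$
Some $m_j$ is positive, and then $0\notin\mathcal K_j$. Hence $\sigma>0$ whenever all pairs with $k\ge1$ have nonsingular cost covariance.

For $d=1$ define
$$\kappa=\min_{\mathcal G}\ \{\lambda_\downarrow(p+r)-\lambda_\uparrow q\}.$$
At $h=1$, (2) gives $p+r-q/e^2\ge1/e$. Together with $q\le p+r$ and the two points of $\mathcal G$ named above, this yields
$$\frac{\lambda_\downarrow-\lambda_\uparrow}e\le\kappa\le\min\Big\{\frac{\lambda_\downarrow}e,\ \lambda_\downarrow-\lambda_\uparrow\Big\},\qquad\text{and}\qquad\kappa=\frac{\lambda_\downarrow}e\ \text{ if }\ \lambda_\uparrow\le\frac{\lambda_\downarrow}{e^2}.$$

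**Sufficient exploration.** Let $\mathcal S^*$ contain the pairs used by some optimal rule, and $I^*$ the budgets that are tight under every optimal rule. Let $\mathcal E$ be the event that all estimates of Section 4.1 are within $\delta$ of the truth.

**Lemma 5.1.** *Each instance has a constant $\Gamma$ such that, if $\epsilon(T)\ge\Gamma\log T$, then $\theta\le\theta_0$ and the following hold on $\mathcal E$:*

- *$\mathcal S=\mathcal S^*$, $I=I^*$, and $x^\circ$ exists;*
- *$y^\circ$ exists exactly when the instance is non-boundary;*
- *every nonzero singular value of $A$ is at least $2\theta$.*

We call exploration *sufficient* when $\epsilon(T)\ge\Gamma\log T$. The proof is in Appendix A.

**Theorem 5.2 (End-to-end regret).** *DS is feasible for every allowed choice of $\epsilon(T)$. On any instance for which exploration is sufficient, as $T\to\infty$:*

1. *in non-boundary cases, $R_T=O(\epsilon(T))$;*
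2. *in boundary cases, $R_T=O(\sqrt{T/\log T})$;*
3. *in boundary cases with $d=1$, $R_T\le(\sigma\kappa+o(1))\sqrt{T/\log T}$.*

The choice $\epsilon(T)=\lceil\Gamma\log T\rceil$ gives $O(\log T)$ in part 1. This order cannot be improved on the whole class, since zero-cost instances include ordinary bandits [18]. If $\epsilon(T)/\log T\to\infty$, however slowly, one policy satisfies all three parts on every instance without knowing $\Gamma$.

**Theorem 5.3 (Lower bound).** *Every feasible policy satisfies, at every boundary instance,*
$$\liminf_{T\to\infty}\frac{R_T}{\sqrt{T/\log T}}\ \ge\ \frac{\sigma\,\|\lambda'-\lambda\|_1}{e}.$$
*For $d=1$, the right side can be replaced by $\sigma\kappa$.*

**Proof sketch.** Full proofs are in Appendices B–E. A Newton step removes the budget error to first order, except for a component $\nu$ that reallocating traffic within $\mathcal S$ cannot affect. This component is $O(1/n)$ when the structure has been identified correctly, but it can be much larger on nearby instances.

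In the debiasing branch, the mean of $Q$ behaves like $n\nu^2+1/n$, which dominates $|\nu|$. The variable $Q$ takes both signs and is much larger than its mean. Only the mean matters, because moves along $\pm y^\circ$ stay within the optimal support.

At a boundary instance no such direction exists, and each correction costs regret. The settlement branch therefore makes corrections of size up to $T^{1-o(1)}$ on events of probability down to $T^{-1/2+o(1)}$. In relative terms, these probabilities are about $\sqrt{\log T}$ times more sensitive to the cost means than those of typical events. The lower bound shows that rarer events cannot help.

**Why a plug-in rule is not enough.** Algorithm 2 of [1], as printed, debits frozen cost estimates from the budget. Take $J=K=1$, $Y\equiv1$, Bernoulli$(1/2)$ costs and $\rho=1/2$. After $\epsilon(T)=\Theta(\log T)$ rounds, the estimate exceeds $1/2+\epsilon(T)^{-1/2}$ with probability bounded away from zero. The algorithm then leaves $\Omega(T/\sqrt{\log T})$ queries unserved. We take the rates stated in [1] as the target, and use none of its results in our proofs.

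## 6 Conclusions and Limitations

Under expected budgets, degeneracy alone does not prevent logarithmic regret. The obstruction is a pair of comparable optimal price vectors. With noisy costs it forces regret of exact order $\sqrt{T/\log T}$, and for one budget the constant is $\sigma\kappa$.

*Limitations.* Feasibility holds at every horizon, but the regret bounds are asymptotic for a fixed instance. We give no worst-case regret bound, and DS is not tuned for practical horizons. Its realized spending can exceed the budget. The leading constant for $d\ge2$ remains open. So does the optimal rate at boundary instances where $\sigma=0$ for every comparable pair.

## Appendix A. Proof of Lemma 5.1

**A primal test for boundary cases.** Let $\mathcal Y^*$ be defined from $\mathcal S^*$ as $\mathcal Y$ is from $\mathcal S$. We claim that an instance is non-boundary if and only if some $y\in\mathcal Y^*$ has $(Cy)_i<0$ for all $i\in I^*$.

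By Gordan's alternative, no such $y$ exists exactly when some nonzero $\mu\ge0$, supported on $I^*$, annihilates $C\mathcal Y^*$. The last condition says that, in each context, $\mu\cdot c_{jk}$ is constant over the pairs of $\mathcal S^*$.

By (1), every element of $\Lambda$ is supported on $I^*$ and has $\Delta=0$ on $\mathcal S^*$. So distinct $\lambda\le\lambda'$ in $\Lambda$ give such a vector $\mu=\lambda'-\lambda$.

Conversely, suppose $\mu$ exists. Strict complementarity [19] provides $\lambda\in\Lambda$ with $\Delta_{jk}(\lambda)>0$ off $\mathcal S^*$. For small $t>0$, the pairs of $\mathcal S^*$ still attain $g_j(\lambda+t\mu)$. Complementary slackness gives $\lambda+t\mu\in\Lambda$, which proves the claim.

**Recovering the structure.** Work on $\mathcal E$, and let $F$ be the set of optimal rules. A rule with $\hat Cx\le\rho+\delta\mathbf 1$ has $Cx\le\rho+2\delta\mathbf 1$, and hence $u\cdot x\le v+2\delta/\rho_{\min}$ by (1). Every optimal rule satisfies $\hat Cx\le\rho+\delta\mathbf 1$. Therefore
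$$v-\delta\le\hat v\le v+\delta+2\delta/\rho_{\min}.$$
It follows that $F\subseteq\hat F$, and that points of $\hat F$ violate the inequalities defining $F$ by $O(\delta)$.

Hoffman's bound [20] says that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its inequalities. So $\hat F$ lies within an instance-dependent multiple of $\theta^4$ of $F$. For small $\theta$ this gives $\mathcal S=\mathcal S^*$ and $I=I^*$, and a fixed relative interior point of $F$ qualifies as $x^\circ$.

In non-boundary cases, a multiple of the vector $y$ from the claim qualifies as $y^\circ$ for small $\theta$. In the other direction, any $y^\circ$ satisfies
$$(Ay^\circ)_i\le-\theta+\delta\le-\theta/2\qquad(i\in I),\tag{5}$$
so none exists in boundary cases. Finally, $A$ is now a fixed map, so the singular value condition holds for small $\theta$. ∎

## Appendix B. Conventions and the Newton Step

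In Appendices B–D, the constants in $\lesssim$, $O(\cdot)$ and $c$ depend only on $(J,K,d,\pi,\rho)$. We take $\theta_0$ small and $T_0$ large in terms of these quantities, so all feasibility arguments are uniform over instances. Note that $\theta\ge L^{-1/10}$.

Give each pair an infinite i.i.d. list of outcomes, read in order as the pair is played. By the Hoeffding and Chernoff bounds, with probability $1-O(T^{-3})$ the event $\mathcal E$ holds and exploration yields $4n_0$ observations of each pair with $k\ge1$.

Exploration and the skips that follow it spend at least one unit less than their share of each budget. Below we discard events of total probability $O(T^{-3})$. All vectors involved have norm at most a fixed power of $L$, so this changes expected totals by $O(1/T)$, which the spare unit covers. It therefore suffices to show that, on $\mathcal E$, each branch spends at most its share of the budget in expectation.

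Any vector of $x^\circ+\mathcal Y$ within $O(\theta^2)$ of $x^\circ$ is a rule, is at least $\theta/2$ on $\mathcal S$, and meets the budgets outside $I$.

**Lemma B.1.** *Assume $\mathcal E$, and let $\tilde C$ have entrywise error at most $\varepsilon\le\delta$ on $\mathcal S$. Then $\|\tilde x-x^\circ\|\lesssim\theta^3$, $\|f(\tilde x)\|\lesssim\delta$, and*
$$f\big(\tilde x-Gf(\tilde x)\big)=\Pi f(\tilde x)+O(\varepsilon^2/\theta).\tag{6}$$
*If exploration is sufficient, then also $\|f(\tilde x)\|\lesssim\varepsilon$ and $\|\Pi f(\tilde x)\|\lesssim\varepsilon^2/\theta$.*

*Proof.* We have $\|G\|\le1/\theta$, $\|\tilde f(x^\circ)\|\lesssim\delta$ and $\tilde f(\tilde x)=\Pi\tilde f(x^\circ)$. These give the first two bounds, and also
$$(\mathrm{Id}-\Pi)f(\tilde x)=(\mathrm{Id}-\Pi)(f-\tilde f)(\tilde x)=O(\varepsilon).\tag{7}$$
Since $G\Pi=0$, it follows that $\|Gf(\tilde x)\|\lesssim\varepsilon/\theta$. The left side of (6) equals $\Pi f(\tilde x)+(\tilde A-A)Gf(\tilde x)$, which proves (6).

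With sufficient exploration, $f(\tilde x)=A(\tilde x-x^*)$ for any optimal rule $x^*$. So $f(\tilde x)$ has a preimage under $A$ of norm at most $\|f(\tilde x)\|/(2\theta)$. By Weyl's inequality, the singular values deleted from $\tilde A$ are $O(\varepsilon)$. Hence $\|\Pi A\|\lesssim\varepsilon$ and
$$\|\Pi f(\tilde x)\|\lesssim(\varepsilon/\theta)\|f(\tilde x)\|.$$
Combining this with (7) and $\varepsilon/\theta\le\theta^3$ gives the last two bounds. ∎

## Appendix C. Proof of Theorem 5.2: The Debiasing Branch

**Lemma C.1.** *Let $W$ be $n^{-1/2}$ times a sum of $n$ i.i.d. centered variables bounded by a constant. Then $M(h)=\mathbb E\tanh(h+W)$ satisfies*
$$c\min\{h^2,1\}-O(1/n)\le M(h)^2\le2h^2+O(1/n).$$

*Proof.* Replace the summands by their negatives one at a time, as in Lindeberg's method. The first two moments agree and $\tanh'''$ is bounded, so each replacement changes the expectation by $O(n^{-3/2})$. Since $\tanh$ is odd, $|M(0)|\lesssim n^{-1/2}$.

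Also $0\le M'\le1$. By Chebyshev's inequality, $M'$ is at least a constant $c'>0$ on $[-1,1]$. Thus $c'\min\{|h|,1\}\le|M(h)-M(0)|\le|h|$, and the lemma follows. ∎

**The rules can be played.** Condition on the first $n_0$ entries of all lists. Each $x_\ell$ is a function of the remaining entries and has norm $O(\theta^{-2})$.

With probability $1-O(T^{-3})$, every fold in each of the $O(L)$ epochs has error at most $\delta$. Then $\|x_\ell-x^\circ\|\lesssim\theta^2$, so $x_\ell$ is a rule. A complete epoch plays each pair of $\mathcal S$ at least $12n$ times in expectation. Except with probability $O(e^{-n})$, it therefore supplies the $6n$ observations per pair that the next epoch needs.

Let $\varepsilon$ be the largest entrywise error of $C^0$ in epoch $\ell$. By the conventions of Appendix B, we may compute expected costs and rewards as if this epoch played $x_\ell$ when $\varepsilon\le\delta$, and skipped otherwise. Note that $\mathbb E\varepsilon^2\lesssim1/n$ and $\mathbb E\varepsilon^4\lesssim1/n^2$.

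**Feasibility.** Write $\mathbb E_0$ for expectation given $C^0$. Suppose $\varepsilon\le\delta$, and put $\nu=\Pi f(\tilde x)$. Given $C^0$, the vectors $W^1,W^2$ are i.i.d. with mean $\sqrt n\,\nu$. Hence
$$\mathbb E_0Q=\theta^2\sum_{i\in I}M_i(\sqrt n\,\nu_i)^2+\theta^{-5}/n>0,$$
where each $M_i$ is as in Lemma C.1. Since $f^1$ is unbiased, (6) gives
$$\mathbb E_0f(x_\ell)=\nu+O(\varepsilon^2/\theta)+(\mathbb E_0Q)Ay^\circ.\tag{8}$$
Inequality (5) needs only $\mathcal E$. With Lemma C.1 it yields
$$\mathbb E_0f_i(x_\ell)\le|\nu_i|-\frac c2\theta^3\min\{n\nu_i^2,1\}+O\Big(\frac{\varepsilon^2}\theta+\frac1n\Big)-\frac{\theta^{-4}}{2n}.$$
If $n\nu_i^2\ge1$, the first two terms have a nonpositive sum, because $|\nu_i|\lesssim\theta^4$. Otherwise their sum is at most $1/(2c\theta^3n)$. Averaging over $C^0$ gives $\mathbb E[f_i(x_\ell);\,\varepsilon\le\delta]\le0$ for $\theta\le\theta_0$.

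The budgets outside $I$ hold because $\|\mathbb E_0x_\ell-x^\circ\|\lesssim\theta^2$.

**Regret.** On a non-boundary instance with sufficient exploration, this branch is used on $\mathcal E$. Each $x_\ell$ is supported on $\mathcal S^*$, so (1) gives $v-u\cdot x_\ell=-\lambda_I\cdot f(x_\ell)$ for $\lambda\in\Lambda$. Lemma B.1 gives $\|\nu\|\lesssim\varepsilon^2/\theta$. By (8) and Lemma C.1,
$$\|\mathbb E_0f(x_\ell)\|\lesssim\varepsilon^2/\theta+n\varepsilon^4+\theta^{-5}/n .$$
The right side has mean $O(\theta^{-5}/n)$, and the epoch has $O(n/\theta)$ rounds. All epochs together therefore cost $O(\theta^{-6}L)=O(\epsilon(T))$. Exploration and the initial skips also cost $O(\epsilon(T))$. This proves part 1. ∎

## Appendix D. Proof of Theorem 5.2: The Settlement Branch

**Lemma D.1.** *Let $Z$ be $n^{-1/2}$ times a sum of $n\ge T/2$ i.i.d. variables bounded by $L$. Suppose $\operatorname{Var}Z=1+O(T^{-0.15})$ and that $h=\mathbb EZ$ satisfies $|h|\le T^{0.4}$. For large $T$, uniformly over $\mathcal G$,*
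$$(1-T^{-0.1})\,\mathbb Ea(Z)-(1+T^{-0.1})\,\mathbb Eb(Z)\ge\zeta h.\tag{9}$$
*If $|h|\le T^{-0.01}$, then $\mathbb Ea(Z)=p+r+o(1)$ and $\mathbb Eb(Z)=q+o(1)$.*

*Proof.* We use the standard facts that $0<H'<1$, and that $t<H(t)<t+1$ for $t\ge0$.

**Gaussian calculation.** Let $e_\gamma(h)$, $\alpha$ and $\beta$ be the means of $E_\gamma$, $a$ and $b$ under $\mathcal N(h,1)$. For $\gamma>0$,
$$\log e_\gamma(h)=\int_0^hH(t_\gamma-y)\,dy .$$
By this formula and symmetry, for all real $\gamma$ and $h$,
$$e^{\gamma h-h^2/2}\le e_\gamma(h)\le e^{\gamma h}.\tag{10}$$
We claim that
$$(1-\eta/2)\alpha\ge\beta+\zeta h+2\eta\qquad\text{for }|h|\le L.\tag{11}$$

First let $h^2\le\eta$. Convexity gives $e^{\pm\zeta h}\le(1-\eta)e^{\pm zh}+\eta$. Using (10), this inequality, and (2) at the point $\zeta h$,
$$(1-\eta/2)\alpha\ge(1-\eta)(pe^{zh}+re^{-zh}+8\eta)\ge pe^{\zeta h}+re^{-\zeta h}+2\eta\ge\beta+\zeta h+2\eta .$$

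Next let $\sqrt\eta\le|h|\le L$. The integral formula shows that $\max\{1,\beta\}\le e_\zeta(|h|)$ and that $e_z/e_\zeta$ increases on $[0,\infty)$. At $\sqrt\eta$ this ratio is at least $\exp(z^{1/4}-1)$, by (10). Thus
$$\alpha\ge4\eta\,e_z(|h|)\ge4\eta\exp(z^{1/4}-1)\max\{1,\beta\}.$$
The exponential exceeds every power of $L$ for large $T$, which proves (11).

**Transfer to bounded variables.** Let $W$ be the standardized version of $Z$. Its summands are bounded by $\tau=O(L/\sqrt T)$. For $0\le y\le3L$, we have $\log\mathbb Ee^{yW}=y^2/2+O(y^3\tau)$.

Under the law tilted by $e^{yW}$, the variable $W-y$ has mean $O(y^2\tau)$ and variance $1+O(y\tau)$. By the Berry–Esseen theorem, its distribution function is within $O((1+y^2)\tau)$ of the standard normal one. Moreover,
$$\mathbb P(W\ge y)=e^{-y^2}\,\mathbb E[e^{yW}]\;\mathbb E_{\rm tilt}\big[e^{-y(W-y)};\,W\ge y\big].$$
The last integrand has total variation at most $2$, and its Gaussian mean is $e^{y^2/2}\bar\Phi(y)\gtrsim1/(1+y)$. Hence
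$$\mathbb P(W\ge y)=\bar\Phi(y)\,(1+O(L^3\tau)).$$
For $y<0$ this follows from Berry–Esseen directly. The same argument applies to $-W$.

For $y\le3L$, multiplying $y$ by $1+O(T^{-0.15})$ changes $\bar\Phi(y)$ by a factor $1+O(L^2T^{-0.15})$. So for $|h|\le L$, the means $\mathbb Ea(Z)$ and $\mathbb Eb(Z)$ equal $\alpha$ and $\beta$ up to relative error $T^{-0.1}$. The left side of (9) is then at least $\alpha-\beta-3T^{-0.1}(\alpha+\beta)$. Inequality (11) gives $\beta\le\alpha+\zeta L$, and its margin $\eta\alpha/2+2\eta$ absorbs the error. This proves (9) for $|h|\le L$. The last assertion of the lemma follows from (10).

**Large shifts.** Let $|h|>L$. Since $t_z\le\sqrt L$, Chebyshev's inequality gives $\mathbb Ea(Z)\ge2\eta/\bar\Phi(t_z)$. Also $b\le1/\bar\Phi(t_\zeta)$. From $t_z-t_\zeta\ge\eta z$ and $t_z\ge z-1$ we get
$$\bar\Phi(t_\zeta)/\bar\Phi(t_z)\ge e^{\eta z\zeta},\qquad1/\bar\Phi(t_z)\ge e^{(z-1)^2/2}=T^{1/2-o(1)}.$$
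So both $\mathbb Eb(Z)$ and $\zeta|h|$ are $o(\mathbb Ea(Z))$, and (9) holds. ∎

**Preparatory rounds.** With probability $1-O(T^{-3})$, all estimates of Step 1 have error at most $T^{-0.19}$. For $d\ge2$, the estimates gathered in Step 2 have error at most $T^{-0.29}$ on $\mathcal S$ with the same probability. Work on these events.

Any rule that passes the residual check has $\|f\|\lesssim T^{-0.18}$. Steps 1 and 2 therefore overspend by $O(T^{0.42})$ in expectation, apart from the skips, which save at least $\rho_{\min}T^{0.45}$. It remains to show that Steps 3 and 4 overspend by $O(T^{0.43})$.

Condition on the history before Step 3. For $i\in I$, the two directions satisfy
$$(Cy_\downarrow)_i\le-1+T^{-0.1},\qquad(Cy_\uparrow)_i\le1+T^{-0.1}.\tag{12}$$
They have zero context sums and norm $O(L)$. Their negative entries occur only where $\tilde x\ge\theta/2$.

**The settlement is a rule.** The $\xi_t$ are i.i.d. with mean $f(\tilde x)$ and covariance $\hat\Sigma+O(T^{-0.19})$. With probability $1-O(T^{-3})$ we have $\|\bar\xi\|\lesssim T^{-0.18}$.

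Furthermore $a,b\lesssim1/\bar\Phi(z)\lesssim ze^{z^2/2}$, so $w_ia$ and $w_ib$ are $O(T/L^4)$. Thus (3) differs from $\tilde x$ by $O(L^{-2})$. It is a rule, and both it and $\tilde x$ meet the budgets outside $I$. (For $d=1$ there are none, since $I=\emptyset$ leads to the debiasing branch.)

**Feasibility.** Each $Z_i$ satisfies the hypotheses of Lemma D.1, with mean
$$h_i=\sqrt n\,(\Pi f(\tilde x))_i/\hat\sigma_i .$$
The expected sum of the rules played in Steps 3 and 4 is
$$N\big(\tilde x-Gf(\tilde x)\big)+\sum_{i\in I}w_i\big[\mathbb Ea(Z_i)\,y_\downarrow+\mathbb Eb(Z_i)\,y_\uparrow\big].\tag{13}$$
The first term overspends budget $i\in I$ by $w_i\zeta h_i+O(T^{0.43})$. This follows from (6) when $d\ge2$, and is immediate when $d=1$.

By (9) and (12), the $i$th summand of the second term saves at least $w_i\zeta h_i$. Other summands occur only when $d\ge2$. There $y_\uparrow=0$, so they only reduce spending. Together with Appendices B and C, this proves that DS is feasible.

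**Regret for $d\ge2$.** On a boundary instance with sufficient exploration, this branch is used on $\mathcal E$. By Lemma B.1 both checks pass, and $\|\Pi f(\tilde x)\|\lesssim T^{-0.58}/\theta$. In particular $|h_i|\le T^{-0.01}$.

By (1) and (6), Steps 1 and 2 and the first term of (13) contribute regret $O(T^{0.45})$. In the second term, $w_i\lesssim\sqrt{T/L}$, $\mathbb Ea(Z_i)=1/e+o(1)$ and $-u\cdot y_\downarrow\le1/\rho_{\min}$. The total is $O(\sqrt{T/L})$.

**Regret for $d=1$.** By (1) and (4), a rule is optimal exactly when it is supported on the sets $\mathcal K_j$. Hence $\tilde x$ is optimal, the check passes, $h_1=0$, and $w_1=(\sigma+o(1))\sqrt{T/L}$.

By complementary slackness, $\Lambda$ consists of those $\lambda\ge0$ for which the actions of $\tilde x$ maximize $u_{jk}-\lambda c_{jk}$. So $\lambda_\downarrow$ is the least reward lost per unit of cost saved by a switch. Likewise $\lambda_\uparrow$ is the largest reward gained per unit of extra cost, or $0$ if no such switch gains.

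It follows that $-u\cdot y_\downarrow\to\lambda_\downarrow$ and $u\cdot y_\uparrow\to\lambda_\uparrow$, and the same holds with $\hat u$ in place of $u$. Since $\mathcal G$ is bounded, the chosen point has true objective value $\kappa+o(1)$. By Lemma D.1 and (13),
$$R_T\le w_1(\kappa+o(1))+O(T^{0.45}).$$
This proves part 3 and completes part 2. ∎

## Appendix E. Proof of Theorem 5.3

Feasibility gives $R_T\ge0$, so assume $\sigma>0$. Put $w=\sigma\sqrt{T/L}$. Pass to a subsequence along which $R_T/w$ tends to its lower limit, which we may assume finite. Constants here may depend on the instance.

**Regret controls deviations.** Using the means of the given instance, define
$$N=\sum_t\mathbf 1\{A_t\notin\mathcal K_{X_t}\},\qquad D=\sum_t(m_{X_t}-\mu\cdot c_{X_tA_t})_+,\qquad U=\sum_t(\mu\cdot c_{X_tA_t}-m_{X_t})_+ .$$
Then $D,U\le N$. By (1) and feasibility, $R_T\ge\mathbb E\sum_t\Delta_{X_tA_t}(\lambda'')$ for every $\lambda''\in\Lambda$. Taking $\lambda''=\lambda^\circ$ gives $\mathbb EN=O(w)$. Taking $\lambda''=\lambda$, and using (4) with $\Delta(\lambda')\ge0$, gives
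$$R_T\ge\|\lambda'-\lambda\|_1\,\mathbb ED.\tag{14}$$

For $d=1$, the actions in $\mathcal K_j$ share a mean reward $u_j^*$, and $\sum_j\pi_ju_j^*=v$. Moreover $u_j^*-u_{jk}\ge\lambda''(m_j-c_{jk})$ for both endpoints $\lambda''$ of $\Lambda$. Hence
$$R_T\ge\lambda_\downarrow\mathbb ED-\lambda_\uparrow\mathbb EU.\tag{15}$$

**Nearby instances.** If $(X_t,A_t)=(j,k)$ with $k\in\mathcal K_j$ and $\sigma_j>0$, let
$$\psi_t=(\sigma_j^2/\sigma_{jk}^2)(\mu\cdot S_t-m_j).$$
Otherwise let $\psi_t=0$. These are martingale differences, bounded by $1$, with conditional variance at most $\sigma^2$. Put $\Omega=\sum_t\psi_t/(\sigma\sqrt{TL})$.

Fix $h\in\mathbb R$ and let $\tau=h/(\sigma\sqrt{TL})$. Multiplying each outcome law by the density $1+\tau\psi$ defines a valid instance for large $T$. Write $\mathbb E^h$ for expectation under it. The mean of $\mu\cdot S$ changes by $\tau\sigma_j^2$ on $\mathcal K_j$ and is unchanged elsewhere. Since $\mu\ge0$ and $T\tau\sigma^2=hw$, feasibility on this instance and (4) imply
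$$\mathbb E^h[D-U]+|\tau|\,\mathbb E^hN\ge hw.\tag{16}$$
Uniformly over histories, the likelihood ratio is
$$\prod_t(1+\tau\psi_t)=e^{h\Omega}\,(1+O(1/L)).\tag{17}$$
In particular, $\mathbb Ee^{h\Omega}\to1$ for every fixed $h$.

**Very rare events do not matter.** Freedman's inequality [21] states that a martingale with increments bounded by $1$ and total conditional variance at most $V$ exceeds $t$ with probability at most $\exp(-t^2/(2V+2t/3))$. For fixed $y>1$, it gives $\mathbb P(|\Omega|>y)\le T^{-y^2/2+o(1)}$.

Apply Hölder's inequality with an arbitrarily large fixed power of $e^{h\Omega}$, and use $N\le T$. This yields
$$\mathbb E[Ne^{h\Omega};\,|\Omega|>y]\le T^{1-y^2/2+o(1)}=o(w).\tag{18}$$
Together with (17) and $\mathbb EN=O(w)$, it also gives $\mathbb E^hN=O(w)$.

**Passing to the limit.** The measures $\mathbb E[D;\,\Omega\in\cdot\,]/w$ and $\mathbb E[U;\,\Omega\in\cdot\,]/w$ have bounded mass. By (18), along a further subsequence they converge weakly to measures $\mathsf D$ and $\mathsf U$ on $[-1,1]$. By (18) again, their integrals of $e^{h\omega}$ converge for every $h$. Dividing (16) by $w$ and using (17), we obtain
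$$\int e^{h\omega}\,d\mathsf D(\omega)-\int e^{h\omega}\,d\mathsf U(\omega)\ge h\qquad\text{for all }h\in\mathbb R .$$

Set $p=\int\frac{1+\omega}2\,d\mathsf D$ and $r=\int\frac{1-\omega}2\,d\mathsf D$. Let $q$ be the mass of $\mathsf U$ and $s$ its barycenter, with $s=0$ if $q=0$. By convexity, the first integral above is at most $pe^h+re^{-h}$. By Jensen's inequality, the second is at least $qe^{sh}$. So $(p,r,q,s)$ satisfies (2), with $\mathbb ED/w\to p+r$ and $\mathbb EU/w\to q$.

At $h=1$, (2) gives $p+r\ge1/e$, and (14) proves the bound for general $d$.

For $d=1$, (15) gives $\lim R_T/w\ge\lambda_\downarrow(p+r)-\lambda_\uparrow q$. If $p+r\le1$, this is at least $\kappa$ by definition. If $p+r>1$, then $q\le p+r$ shows that it is at least $\lambda_\downarrow-\lambda_\uparrow\ge\kappa$. ∎
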